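\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Wd}{\mathcal{W}}
\journal{}
\begin{document}
\begin{frontmatter}
\title{Latent class analysis without separation: optimal estimation on all but $2K-2$ items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The weighted latent class model assumes only that responses are independent and that their expectations have a latent class structure. Existing guarantees for its parameters require rank or separation conditions. We determine what can be learned with no condition on rank, separation, or class sizes, when the responses have bounded means and variances and are otherwise arbitrary. With $K\geq2$ classes, $N$ subjects, and $J$ items, the class proportions and item parameters can be estimated in Wasserstein distance, on all but $2K-2$ items, at the rate $N^{-1/(4K-2)}+(J/N)^{1/4}+(J/N)^{1/2}$. This holds up to a logarithmic factor, which disappears when $J$ is bounded. The rate is minimax optimal, and if only $2K-3$ items may be excluded, no estimator is uniformly consistent, even for binary responses. Our algorithm needs only an upper bound on $K$, runs in polynomial time when that bound is fixed, and also selects the number of classes. The main tool is a stable identifiability theorem whose constant depends on $K$ alone. The same theorem lets us estimate the unknown response distributions themselves.
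\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
The latent class model (LCM) \cite{LH} explains the responses of $N$ subjects to $J$ items by dividing the subjects into $K$ classes. Qing \cite{Qing} proposed the weighted latent class model (WLCM), in which only the expectations of the responses are specified. That paper shows that the parameters are determined by the expected response matrix, analyzes a spectral algorithm, and leaves the choice of $K$ under an arbitrary distribution as an open problem. The expected response matrix is not observed, however. The error bound in \cite{Qing} needs a well-conditioned item parameter matrix, and it does not tend to zero when more subjects answer a fixed questionnaire. This leaves a basic question: what do the data reveal about the classes when the response distribution is unknown and the classes may be close?

Earlier work answers parts of this question. Exact identifiability has been studied through rank and separation conditions \cite{Kruskal,HZ,AMR,LP,GS}. It suffices that $2K-1$ items each distinguish all classes \cite{TMM}, and binomial mixtures show that this number is needed \cite{Teicher}. The quantitative results \cite{AGHKT,BCV,BJR,GJMRS} depend on a smallest singular value or on a separation parameter, and become vacuous as it tends to zero. For binary responses with diverging separation, \cite{LG} obtains optimal classification and a consistent estimator of $K$, and \cite{Qing26} gives goodness-of-fit tests for ordinal responses. Without separation, one can learn the joint distribution of discrete responses \cite{FOS,CM}, but this need not determine the classes. Rates for the classes themselves without separation are known for mixtures of a known parametric family \cite{HK,WY,DWYZ} and for repeated measurements of one item \cite{LRSS}. In particular, for $J$-dimensional Gaussian mixtures with known covariance and centers in a bounded ball, the minimax rate is $N^{-1/(4K-2)}+(J/N)^{1/4}$ when $J\leq N$ \cite{DWYZ}. These works rely on all the low-order moments of the mixing distribution. Under WLCM, even the between-class variance of one item is confounded with its noise.

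We show that the Gaussian rate survives under WLCM, at the price of exactly $2K-2$ items. As far as we know, this is new even for the binary LCM. Our contributions are the following.
\begin{itemize}
\item Identifiability. For any two $K$-class models there are $2K-2$ items outside which every moment of the class profiles is controlled, linearly, by observable product moments. The constant does not depend on $J$ or on the two models (Proposition \ref{propid}).
\item Algorithm. We compress the items into a bounded number of composite items that again follow WLCM, and we match moments there. The method does not classify any subject.
\item Theoretical property. We prove an error bound that is uniform over all class sizes, all bounded item parameters, and all distributions with bounded variance, together with a guarantee for selecting $K$ (Theorem \ref{main}). We also estimate the distribution functions within classes (Theorem \ref{thmpmm}).
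\item Optimality. The number $2K-2$ and each term of the rate are optimal (Theorem \ref{lower}).
\end{itemize}
Section \ref{sec2} presents the model and its identifiability, Section \ref{sec3} the algorithms, and Section \ref{sec4} the guarantees. Section \ref{sec5} concludes. Proofs are in the Appendix.

We use the following notation. Write $[m]=\{1,\ldots,m\}$. For a matrix $M$, the transpose, spectral norm, and Frobenius norm are $M'$, $\|M\|$, and $\|M\|_F$. For a vector $x$, $\|x\|_q$ is its $l_q$-norm, $x_{-S}$ is $x$ with the coordinates in $S$ deleted, and $x1_S$ is $x$ with the coordinates outside $S$ set to zero. The space of vectors supported on $S$ is $\RR^S$. For a measure $G$, we write $Gf=\int f\,dG$, and $G_{-S}$ and $\Phi G$ are its images under $x\mapsto x_{-S}$ and under a map $\Phi$. The Wasserstein-1 distance with Euclidean cost is $W$. Clipping to $[-b,b]$, applied entrywise, is $\psi_b$. Throughout, $N\geq2$.

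\section{Weighted latent class model}\label{sec2}
Subject $i$ belongs to class $\ell(i)\in[K]$, and $Z$ is the $N\times K$ matrix with $Z(i,k)=1$ if $\ell(i)=k$ and $0$ otherwise. The item parameter matrix $\Theta\in\RR^{J\times K}$ has columns $\theta_1,\ldots,\theta_K$.
\begin{defin}[\cite{Qing}]
A response matrix $R\in\RR^{N\times J}$ follows WLCM if its entries are independent and $\E(R)=Z\Theta'$.
\end{defin}
We allow every entry to have its own unknown distribution, and we allow classes to be empty or identical. Let $\pi_k$ be the proportion of subjects in class $k$. Our target is the \emph{profile distribution}
\[
G=\sum_{k=1}^K\pi_k\delta_{\theta_k},
\]
which records the proportions and the item parameters up to relabeling. We measure the error by a Wasserstein distance in which a few items may be excluded.
\begin{defin}
For $q\in\{2,\infty\}$ and an integer $s\geq0$, let
\[
\Wd_{q,s}(G,\tilde G)=\min_{S\subseteq[J],\,|S|\leq s}\ \min_{X\sim G,\,\tilde X\sim\tilde G}\E\|(X-\tilde X)_{-S}\|_q,
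\]
where the inner minimum is over couplings.
\end{defin}
\begin{rem}
One set $S$ serves all classes, and it cannot in general be read from the data. Suppose that the responses are binary, the labels are drawn at random, and the classes differ on one item only. The data then have the law of a one-class model, whichever item it is.
\end{rem}
For $A\subseteq[J]$, define the \emph{product moment} $m_A(G)=\sum_k\pi_k\prod_{j\in A}\Theta(j,k)$. By independence, it is the expectation of $N^{-1}\sum_i\prod_{j\in A}R(i,j)$ under every response distribution. Moments in which an item is repeated have no such estimator. The next proposition shows that they are nevertheless controlled.
\begin{prop}\label{propid}
(Stable identifiability). Let $G$ and $\tilde G$ be distributions on $[-1,1]^J$ with at most $n$ atoms in total, where $n\geq2$, and let $\delta=\max_{|A|\leq n-1}|m_A(G)-m_A(\tilde G)|$. There is a set $S$ of at most $n-2$ items such that the following statements hold, with $C$ depending only on $n$.
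\begin{itemize}
\item[(1)] $|Gw-\tilde Gw|\leq C(2n)^p\delta$ for every monomial $w$ of degree $p$ in which each item of $S$ has exponent at most one.
\item[(2)] $\Wd_{\infty,0}(G_{-S},\tilde G_{-S})\leq C\delta^{1/(n-1)}$.
\end{itemize}
\end{prop}
\begin{rem}
For two $K$-class models, $n=2K$. Statement (1) says that the items outside $S$ behave as if each had been asked repeatedly. The case $\delta=0$ can be deduced from the splitting theorem of Lovitz and Petrov \cite{LP}. Our proof is a quantitative version of an invariant-subspace argument of the kind used by Gordon and Schulman \cite{GS}. What is new is that the bound stays uniform as atoms merge, weights vanish, and ranks drop.
\end{rem}

\section{Moment methods for parameter estimation}\label{sec3}
Consider first the oracle case in which the product moments are known. By Proposition \ref{propid}, any distribution on $[-1,1]^J$ with at most $K$ atoms that matches them agrees with $G$ outside $2K-2$ items. Algorithm \ref{algpmm} is the sample version.
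\begin{algorithm}
\caption{\textbf{Product Moment Matching (PMM)}}\label{algpmm}
\begin{algorithmic}[1]
\Require $R$ and $K$.
\Ensure $\hat G$.
\State Put $\eta_0=\sqrt{\log(2J)/N}$. For $1\leq|A|\leq2K-1$, compute $\hat m_A=N^{-1}\sum_i\psi_{1/\eta_0}(\prod_{j\in A}R(i,j))$.
\State Return a minimizer of $\max_A|\hat m_A-m_A(\tilde G)|$ over distributions $\tilde G$ on $[-1,1]^J$ with at most $K$ atoms.
\end{algorithmic}
\end{algorithm}

PMM is adequate when $J$ is bounded. When $J$ grows, its search space is too large, and its entrywise guarantee loses a factor $\sqrt J$ in Euclidean norm. As in \cite{DWYZ}, we therefore reduce the dimension first. Projecting on singular vectors would destroy the independence of the coordinates. We use instead weighted sums over disjoint sets of items, called \emph{parcels}, and keep a few items separate. The following lemma, based on barycentric spanners \cite{AK}, guides the construction.
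\begin{lem}\label{spanner}
Let $V\subseteq\RR^J$ be a subspace of dimension at most $d$, and let $r\geq1$.
\begin{itemize}
\item[(1)] There are disjoint sets $H_1,\ldots,H_r$ of at most $d$ items each, with union $H$, such that $\|v_{-H}\|_\infty\leq\sum_{j\in H_l}|v_j|$ for all $v\in V$ and $l\in[r]$. For fixed $d$ and $r$, they can be found in polynomial time.
\item[(2)] If $\|u\|_2\leq1$ and a random set $I$ contains each item independently with probability $p$, then
\[
\E\sup_{v\in V,\,\|v\|_\infty\leq1}|\langle u1_I,v\rangle-p\langle u,v\rangle|\leq d.
\]
\end{itemize}
\end{lem}
The method takes an upper bound $\bar K\geq K$ and a failure probability $\alpha\in(0,1)$. It uses positive integers $s_0,C_0,C_1,C_2,C_3$ that depend only on $(\bar K,\alpha)$ and are fixed in the proof of Theorem \ref{main}. Put
\[
L=\log^2(N+J),\qquad\eta=\sqrt{L/N},\qquad\varepsilon=(JL/N)^{1/4}+(JL/N)^{1/2},\qquad r=2s_0+2\bar K4^{\bar K}.
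\]
A \emph{grid measure} is a finitely supported distribution whose weights and atom coordinates are integer multiples of $(N+J)^{-C_3}$.

\textbf{Parcels.} Given a subspace $\hat V$ of dimension at most $2\bar K$, take $H$ from Lemma \ref{spanner}, and let $u_1,\ldots,u_d$ be an orthonormal basis of $\{v1_{H^c}:v\in\hat V\}$. Assign every item independently and uniformly to one of the sets $I_{ab}$, $a\in[d]$, $b\in[r]$. There are no parcels if $d=0$. For $T\subseteq[J]$ with $|T|\leq2s_0$, let $\Phi_T:\RR^J\to\RR^m$ have the coordinates
\[
y_j=x_j\quad(j\in H\cup T),\qquad y_{ab}=\sum_{j\in I_{ab}\setminus(H\cup T)}u_a(j)x_j\quad(a\in[d],\ b\in[r]).
\]
These linear forms have disjoint supports and norms at most one. Hence $\Phi_T$ is a contraction and preserves independence. The dimension $m$ is bounded in terms of $(\bar K,\alpha)$. Call $y\in\RR^m$ \emph{admissible} if $|y_j|\leq1$, $|y_{ab}|\leq\sqrt J$, and $|y_{ab}-y_{a\tilde b}|\leq C_0$ for all $j,a,b,\tilde b$.

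\textbf{Test.} Let $\phi(y)$ be the vector of all $2^m$ multilinear monomials in $y$. For a multilinear polynomial $f=c'\phi$, put
\[
\|f\|_y^2=\sum_{A\subseteq[m]}(\partial_Af(y))^2,
\]
where $\partial_A$ differentiates once in each coordinate of $A$. For a distribution $\Gamma$ on $\RR^m$ with finite support, define the positive definite matrix $\Sigma_\Gamma$ by $c'\Sigma_\Gamma c=\int\|f\|_y^2\,d\Gamma(y)$. Given a set $\mathcal N_2$ of subjects, put $z_i=\Sigma_\Gamma^{-1/2}\phi(\Phi_T(R(i,:)))$. We say that $\Gamma$ \emph{passes the test for $T$} if
\begin{equation}\label{test}
\Big\|\frac1{|\mathcal N_2|}\sum_{i\in\mathcal N_2}z_i1\{\|z_i\|_2\leq\eta^{-1}\}-\Sigma_\Gamma^{-1/2}\Gamma\phi\Big\|_2+\frac1{|\mathcal N_2|}\sum_{i\in\mathcal N_2}\eta^{-1}1\{\|z_i\|_2>\eta^{-1}\}\leq C_1\eta.
\end{equation}

\textbf{Candidates.} A \emph{candidate} is a grid measure on a space $\hat V+\RR^{\tilde T}$ with $|\tilde T|\leq s_0$, in a fixed orthonormal basis of that space, whose atoms have norm at most $\sqrt J$. A candidate $\tilde G$ with at most $k$ atoms is \emph{accepted at level $k$} if, for every $T$ with $|T|\leq2s_0$, some grid measure $\Gamma$ with at most $k$ atoms, all admissible, passes the test for $T$ and satisfies $W(\Phi_T\tilde G,\Gamma)\leq C_2\varepsilon$.
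\begin{algorithm}
\caption{\textbf{Spectral Parcels with Moment matching (SPM)}}\label{algspm}
\begin{algorithmic}[1]
\Require $R$, $\bar K$, and $\alpha$.
\Ensure $\hat K$ and $\hat G$.
\State Choose a uniformly random set $\mathcal N_1$ of $\lfloor N/2\rfloor$ subjects, with complement $\mathcal N_2$. Split the items into $I_1,I_2$ by fair coins.
\State Put $Y=|\mathcal N_1|^{-1/2}\psi_\beta(R(\mathcal N_1,:))$ with $\beta=2+\sqrt J/\varepsilon$. Let $\hat V\subseteq\RR^J$ be spanned by the top $\bar K$ left and the top $\bar K$ right singular vectors of $Y(:,I_1)'Y(:,I_2)$, padded with zeros.
\State Build the parcels from $\hat V$.
\State Let $\hat K$ be the least $k\leq\bar K$ at which some candidate $\tilde G$ is accepted, and return $\hat G=\psi_1\tilde G$. If there is none, return $\hat K=1$ and $\hat G=\delta_0$.
\end{algorithmic}
\end{algorithm}

SPM computes one singular value decomposition, and then enumerates item sets of bounded size and grids of bounded dimension. Its cost is $(N+J)^{C}$ arithmetic operations, with $C$ depending only on $(\bar K,\alpha)$.

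\section{Theoretical properties}\label{sec4}
As in \cite{Qing}, let $\rho=\max_{j,k}|\Theta(j,k)|$ and $\gamma=\max_{i,j}\mathrm{Var}(R(i,j))$. Our only assumption fixes the scale.
\begin{assum}\label{ass}
$\rho\leq1$ and $\gamma\leq1$.
\end{assum}
In general, one divides $R$ by a known upper bound on $\max(\rho,\sqrt\gamma)$ and multiplies the error bounds by the same number. Let $\pi_{\min}=\min_k\pi_k$ and $\Delta_s=\min_{k\neq l}\min_{|S|\leq s}\|(\theta_k-\theta_l)_{-S}\|_2$. The next theorem is our main result.
\begin{thm}\label{main}
Under WLCM with $K\leq\bar K$ classes and Assumption \ref{ass}, there is a constant $C=C(\bar K,\alpha)$ such that, with probability at least $1-\alpha$, the output of SPM satisfies $\hat K\leq K$ and
\[
\Wd_{2,2K-2}(G,\hat G)\leq C\Big[\Big(\frac LN\Big)^{\frac1{4K-2}}+\Big(\frac{JL}N\Big)^{\frac14}+\Big(\frac{JL}N\Big)^{\frac12}\Big].
\]
On the same event, $\hat K=K$ whenever $K\geq2$ and $\pi_{\min}\Delta_{2K-3}\geq C[(L/N)^{1/(4K-4)}+\varepsilon]$.
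\end{thm}
PMM has an entrywise guarantee with no factor $\log N$. It also extends from expectations to whole distributions. Suppose that $R(i,j)$ has a distribution function $F_{j,\ell(i)}$ that depends only on the item and the class. Represent class $k$ by the point $F_k=(F_{jk}(t))_{j\in[J],t\in\RR}$, and put $G^F=\sum_k\pi_k\delta_{F_k}$. Excluding an item now deletes all its coordinates. Let $\hat G^F$ be any $K$-class model that minimizes, to within $1/N$,
\[
\sup_{|A|\leq2K-1,\ t\in\RR^A}\Big|\frac1N\sum_i\prod_{j\in A}1\{R(i,j)\leq t_j\}-\sum_k\tilde\pi_k\prod_{j\in A}\tilde F_{jk}(t_j)\Big|.
\]
\begin{thm}\label{thmpmm}
Each of the following statements holds with probability at least $1-\alpha$, with $C$ depending only on $K$, $\alpha$, and, in (2), $\zeta$.
\begin{itemize}
\item[(1)] Under WLCM and Assumption \ref{ass}, PMM satisfies $\Wd_{\infty,2K-2}(G,\hat G)\leq C(\log(2J)/N)^{1/(4K-2)}$.
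\item[(2)] Suppose in addition that $\pi_{\min}\geq\zeta>0$ and that any two classes differ by at least $\zeta$ on at least $2K-1$ items. Then, after relabeling, PMM estimates every $\pi_k$ and every entry of $\Theta$ to within $C\sqrt{\log(2J)/N}$. No item is excluded.
\item[(3)] For independent responses with arbitrary distribution functions $F_{j,\ell(i)}$, and with no moment assumption, $\Wd_{\infty,2K-2}(G^F,\hat G^F)\leq C(\log(2J)/N)^{1/(4K-2)}$.
\end{itemize}
\end{thm}
For the converse, put $a_s=1$ if $s\leq2K-3$, and $a_s=N^{-1/(4K-2)}$ if $s\geq2K-2$.
\begin{thm}\label{lower}
Fix $K\geq2$ and $s\geq0$. There are $c>0$ and $N_0$ such that the following statements hold for $N\geq N_0$ and $J>s$, even if all responses lie in $\{-1,1\}$.
\begin{itemize}
\item[(1)] For every estimator, some $K$-class model has $\mathbb P(\Wd_{\infty,s}(G,\hat G)\geq ca_s)\geq1/2$.
\item[(2)] For every estimator, some $K$-class model has $\mathbb P(\Wd_{2,s}(G,\hat G)\geq c[a_s+(J/N)^{1/4}+(J/N)^{1/2}])\geq1/2$.
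\item[(3)] Let $J\geq2K-2$, and suppose that $\mathbb P(\hat K<K)\geq3/4$ under every model with $K-1$ classes. Then $\mathbb P(\hat K=K)\leq1/2$ under some $K$-class model with $\pi_{\min}\Delta_{2K-3}\geq cN^{-1/(4K-4)}$, and under some $K$-class model with $\pi_{\min}\Delta_{2K-4}\geq c$.
\end{itemize}
\end{thm}
Define the minimax error as the infimum of all $t$ for which some estimator has $\mathbb P(\Wd_{2,s}(G,\hat G)>t)\leq1/4$ under every $K$-class WLCM satisfying Assumption \ref{ass}. On $[-1,1]^J$ we have $\Wd_{2,0}\leq\Wd_{2,2K-2}+2\sqrt{2K}$ and $\Wd_{2,s}\leq\sqrt J\,\Wd_{\infty,s}$. The three theorems therefore give the following result.
\begin{cor}
For fixed $K\geq2$ and $s\geq0$, and for all $N\geq N_0$ and $J>s$, the minimax error is of order
\[
a_s+(J/N)^{1/4}+(J/N)^{1/2},
\]
up to a factor $\log(N+J)$ in general, and up to a constant factor when $J$ is bounded.
\end{cor}
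\begin{Ex}
For \textbf{Bernoulli responses}, Assumption \ref{ass} always holds. The corollary thus gives the minimax error of the classical LCM over all $Z$ and all $\Theta\in[0,1]^{J\times K}$. The same is true of signed responses.
\end{Ex}
\begin{Ex}
For \textbf{Binomial and Poisson responses}, $\gamma\leq\rho$. For \textbf{Exponential responses}, $\gamma\leq\rho^2$. For \textbf{Normal responses}, the variances may be unknown and unequal. After rescaling, SPM is the same procedure in all these cases, and items of different types may be mixed.
\end{Ex}
\begin{Ex}
Let $R(i,j)=\Theta(j,\ell(i))+\sigma_i\xi_{ij}$, where $\rho\leq1$, the $\xi_{ij}$ are independent \textbf{Student variables} with three degrees of freedom, and $\sigma_i\in(0,1/2]$ describes the response style of subject $i$. The responses have no third moment, and subjects in one class share only their means. Theorem \ref{main} still applies.
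\end{Ex}

\section{Conclusion and future work}\label{sec5}
We determined how well the classes of WLCM can be estimated when nothing is assumed about their configuration. Excluding $2K-2$ items is necessary and sufficient for uniform consistency. On the remaining items, for $J\leq N$, the rate matches that of Gaussian mixtures with known covariance up to a logarithmic factor. The same method selects the number of classes under any distribution with bounded variance, which addresses the first open problem of \cite{Qing}.

Several questions remain. First, our constants grow very quickly with $K$, and SPM uses large grids. It establishes polynomial-time solvability but is not a practical procedure, and we report no numerical experiments. Second, we do not know whether the logarithmic factor is needed when $J$ grows. Third, the lower bounds treat $\rho$ and $\sqrt\gamma$ as comparable, so sparse responses may allow better rates.

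\appendix
\section{Proofs under WLCM}
\subsection{Proof of Proposition \ref{propid}}
In this subsection, $C$ depends only on $n$. We need two lemmas, which we state so that an item may own several coordinates. Let $\Omega$ be a set of $n$ points, and for each item $j$ let $\mathcal X_j$ be a family of functions from $\Omega$ to $[-1,1]$. A \emph{monomial} is a formal finite product of such functions, and the empty product is $1$. It is \emph{$S$-linear} if it has at most one factor from each item of $S$, and \emph{multilinear} if it has at most one factor from every item.
\begin{lem}\label{key}
There are item sets $S\subseteq S^+$ with $|S|\leq\max(n-2,0)$ and $|S^+|\leq n-1$ that have the following property. Every $S$-linear monomial with $p$ factors agrees on $\Omega$ with a linear combination of multilinear monomials in the items of $S^+$, whose coefficients have absolute sum at most $C(2n)^p$.
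\end{lem}
\begin{proof}
The case $n=1$ is trivial, so let $n\geq2$. Divide all functions by $2n$. It then suffices to bound the absolute sum by $C$.

For an item set $S$, let $M(S)\subseteq[-1,1]^\Omega$ be the closed absolutely convex hull of the $S$-linear monomials. Let $\|\cdot\|_S$ be the norm on its span with unit ball $M(S)$. Enlarging $S$ shrinks $M(S)$ and hence increases the norm. Moreover,
\begin{equation}\label{mult}
xM(S)\subseteq M(S)\qquad\text{for }x\in\mathcal X_j,\ j\notin S.
\end{equation}
Write $\Omega=\{\omega_1,\ldots,\omega_n\}$. Any $n$ factors satisfy $\prod_{l=1}^n(x_l-x_l(\omega_l))=0$ on $\Omega$. Expanding this identity writes $x_1\cdots x_n$ as a combination of its proper subproducts, with absolute coefficient sum at most $(1+\frac1{2n})^n-1<1$. Hence $M(S)$ is already the closed absolutely convex hull of the $S$-linear monomials with at most $n-1$ factors.

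We maintain a set $S$ and multilinear monomials $f_1,\ldots,f_t$ in the items of $S$, with $|S|\leq t-1$ and $t\leq n-1$, such that
\begin{equation}\label{indep}
\|c\|_1\leq\Lambda_t\Big\|\sum_{i=1}^tc_if_i\Big\|_S\qquad\text{for all }c\in\RR^t.
\end{equation}
Start with $S=\emptyset$, $t=1$, $f_1=1$, and $\Lambda_1=1$. Put $\tau_t=(2\Lambda_t)^{-n}/2$ and $\Lambda_{t+1}=3\Lambda_t/\tau_t$. These numbers depend only on $n$ and $t$. Call a multilinear monomial \emph{eligible} if it has at most one factor from outside $S$. Eligible monomials lie in $M(S)$.

\emph{Case 1: some eligible $g$ has $\|\cdot\|_S$-distance at least $\tau_t$ from the span of the $f_i$.} Set $f_{t+1}=g$. If $\|\sum_{i\leq t+1}c_if_i\|_S\leq1$, then $|c_{t+1}|\leq1/\tau_t$, and (\ref{indep}) gives $\sum_{i\leq t}|c_i|\leq\Lambda_t(1+1/\tau_t)$. So (\ref{indep}) holds for $t+1$ in the same norm. Let $S^+$ consist of $S$ and the items of $g$. If $t+1=n$, the $f_i$ form a basis of $\RR^\Omega$, and every element of $M(S)$ has absolute coefficient sum at most $\Lambda_n$. Since $|S|\leq n-2$, the pair $(S,S^+)$ proves the lemma. If $t+1<n$, replace $S$ by $S^+$ and $t$ by $t+1$. This preserves (\ref{indep}), and we repeat.

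\emph{Case 2: there is no such $g$.} Write $M=M(S)$, and let $Q$ be the absolutely convex hull of the $f_i$. Each eligible monomial is within $\tau_t$ of an element of the span whose norm is at most $2$. By (\ref{indep}), it lies in $2\Lambda_tQ+\tau_tM$. If $x$ comes from an item outside $S$, every $xf_i$ is eligible, so $xQ\subseteq2\Lambda_tQ+\tau_tM$.

An $S$-linear monomial with at most $n-1$ factors is the product of its part in $S$, which is eligible, and $p\leq n-1$ factors from outside $S$. By (\ref{mult}) and induction on $p$, it lies in
\[
(2\Lambda_t)^{p+1}Q+\tau_t\sum_{l=0}^p(2\Lambda_t)^lM\subseteq(2\Lambda_t)^nQ+\tfrac12M.
\]
The last set is compact and absolutely convex, so it contains $M$. Iterating this inclusion and using that $M$ is bounded gives $M\subseteq2(2\Lambda_t)^nQ$. The lemma holds with $S^+=S$.
\end{proof}
The next lemma adapts the interpolation argument of \cite{WY} and the projection argument of \cite{DWYZ} to signed measures.
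\begin{lem}\label{mom}
Let $n\geq2$. Let $\mu$ be a signed measure with at most $n$ atoms in a cube $[-1,1]^{\mathcal I}$, whose weights have absolute sum at most $2$. Suppose that $|\mu w|\leq\delta$ for all monomials $w$ of degree at most $n-1$. Then $|\mu\varphi|\leq C\delta^{1/(n-1)}$ for every $\varphi$ that is $1$-Lipschitz in the sup norm and vanishes at $0$.
\end{lem}
\begin{proof}
We may assume $\delta\leq1$. For each pair of atoms $a,b$, choose a coordinate on which they differ by at least $\|a-b\|_\infty/2$. Let $t$ be a combination of these coordinates with independent coefficients, uniform on $[-n^{-2},n^{-2}]$. The inequality $|t(a)-t(b)|\geq\|a-b\|_\infty/(2n^4)$ fails with probability at most $n^{-2}$. We fix a linear form $t$ for which it holds for all pairs. Its coefficients have absolute sum at most $1/2$.

Let $t_1<t_2<\cdots$ be the values of $t$ at the atoms. Fix $i$, and put $h=t_{i+1}-t_i\leq1$. For $p\geq1$, a divided difference of $1\{t\leq t_i\}$ on $p+1$ consecutive nodes is zero unless the nodes straddle this gap, in which case its denominator is at least $h$. By induction, it is at most $(2/h)^p$ in absolute value. By Newton's formula, the step function is interpolated by a polynomial in $t$ of degree at most $n-1$ whose coefficients are at most $Ch^{1-n}$ in absolute value. Therefore
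\[
h\,|\mu\{t\leq t_i\}|\leq h\min(2,C\delta h^{1-n})\leq C\delta^{1/(n-1)}.
\]
Across this gap, $\varphi$ changes by at most $2n^4h$. Summation by parts and $|\mu1|\leq\delta$ finish the proof.
\end{proof}
\begin{proof}[Proof of Proposition \ref{propid}]
Apply Lemma \ref{key} to the union of the two supports, with $\mathcal X_j$ consisting of the $j$-th coordinate. Integrating against $G-\tilde G$ gives (1). Lemma \ref{mom} for $G_{-S}-\tilde G_{-S}$ and Kantorovich duality give (2). The proof is the same when an item owns many coordinates, with $\delta$ the supremum over multilinear monomials with at most $n-1$ factors.
\end{proof}

\subsection{Proof of Lemma \ref{spanner}}
\begin{proof}
In a matrix whose columns form a basis of $V$, choose a set $H_1$ of $\dim V$ rows with the largest absolute determinant. By Cramer's rule, $V$ has a basis $(e^{(j)})_{j\in H_1}$ with $\|e^{(j)}\|_\infty\leq1$ and $v=\sum_{j\in H_1}v_je^{(j)}$ for all $v\in V$. Repeat this for the restriction of $V$ to the items not yet chosen, taking the empty set if the restriction is zero. This proves (1). The supremum in (2) is at most $\sum_{j\in H_1}|\langle u1_I,e^{(j)}\rangle-p\langle u,e^{(j)}\rangle|$, and each term has second moment at most $\|u\|_2^2\leq1$.
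\end{proof}

\subsection{Proof of Theorem \ref{main}}
In this subsection, $C$ depends only on $(\bar K,\alpha)$. Parcel means can be as large as $\sqrt J$, so Proposition \ref{propid} does not apply to them directly. The following lemma localizes it.
\begin{lem}\label{local}
Let $\Gamma,\tilde\Gamma$ be distributions on $\RR^m$ with at most $n$ atoms in total, all admissible, where $2\leq n\leq2\bar K$. Suppose that $|\Gamma f-\tilde\Gamma f|\leq\delta\max_y\|f\|_y$ for all multilinear $f$, where $y$ ranges over these atoms. Then some set $S$ of at most $n-2$ coordinates satisfies
\[
W(\Gamma_{-S},\tilde\Gamma_{-S})\leq C(\delta^{1/(n-1)}+\delta\sqrt J).
\]
\end{lem}
\begin{proof}
For some $\Delta\in\{C_08^i:0\leq i\leq n^2\}$, no two atoms have sup distance in $(\Delta,8\Delta]$. The atoms thus fall into groups of diameter at most $\Delta$ that are more than $8\Delta$ apart. In each group $g$, choose an atom $o$ and use the coordinates $x=(y-o)/\Delta$. Lemma \ref{key} gives sets $S_g\subseteq S_g^+$. Put $S=\bigcup_gS_g$, so that $|S|\leq\sum_g\max(|g|-2,0)\leq n-2$.

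Fix $g$. List the atoms outside $g$ as $c^1,c^2,\ldots$ in increasing order of $\lambda_i=\|c^i-o\|_\infty$. Since $\lambda_i>8C_0$, this distance is attained at a parcel $(a,b)$. By admissibility, $c^i$ and $o$ differ by at least $\lambda_i/2$ on all $r$ parcels with this $a$. As $r\geq n2^n$, we can choose sets $A_i$ of $n2^{i-1}$ such parcels that are disjoint from one another and from $S_g^+$. Define
\[
\chi(y)=\prod_i\prod_{j\in A_i}\frac{y_j-c^i_j}{o_j-c^i_j}.
\]
This multilinear polynomial vanishes at every $c^i$. Each factor has the form $1+\kappa x_j$ with $|\kappa|\leq1/4$, so $1/C\leq\chi\leq C$ on $g$. The identity $\prod_{y\in g}(1-\chi/\chi(y))=0$ on $g$ shows that $1/\chi$ agrees on $g$ with a polynomial in $\chi$ of bounded degree and with bounded coefficients.

Let $w$ be a monomial of degree at most $n-1$ in $x_{-S}$. Then $w/\chi$ agrees on $g$ with a polynomial in $x_{-S_g}$ of bounded degree and with bounded coefficients. By Lemma \ref{key}, it agrees on $g$ with a multilinear polynomial $f$ in $(x_j)_{j\in S_g^+}$ with bounded coefficients. The product $f\chi$ is multilinear, equals $w$ on $g$, and vanishes at all other atoms.

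The norm $\|\cdot\|_y$ is multiplicative over polynomials in disjoint variables. For $y\in g$, it follows that $\|f\chi\|_y\leq C$. At $y=c^i$, we have $\|f\|_y\leq C\lambda_i^n$, and each factor from $A_i$ has norm at most $2/\lambda_i$. A factor from $A_l$ has norm at most $2(\lambda_i+\lambda_l+1)/\lambda_l$, which is at most $6$ for $l>i$ and at most $\lambda_i$ for $l<i$. Since $|A_i|=n+\sum_{l<i}|A_l|$, again $\|f\chi\|_y\leq C$.

Let $\mu_g$ be the restriction of $\Gamma-\tilde\Gamma$ to $g$. We have shown that $|\mu_gw|\leq C\delta$ for all such $w$, including $w=1$. Let $\varphi$ be a $1$-Lipschitz function of $y_{-S}$ with $\varphi(0)=0$. As $m$ and $\Delta$ are bounded, Lemma \ref{mom} gives $|\mu_g(\varphi-\varphi(o))|\leq C\delta^{1/(n-1)}$. Also, $|\varphi(o)\mu_g1|\leq C\delta\sqrt J$. Summing over the groups and using Kantorovich duality proves the lemma.
\end{proof}
We use two standard inequalities. First, let $X_1,\ldots,X_n$ be independent, with $|X_i|\leq b$ and $n^{-1}\sum_i\E X_i^2\leq v$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
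\begin{equation}\label{bern}
\Big|\frac1n\sum_i(X_i-\E X_i)\Big|\leq\sqrt{2vt/n}+2bt/n.
\end{equation}
Second, let $M=\sum_iM_i$ be a sum of independent centered $d_1\times d_2$ matrices, and put $v=\max(\|\E MM'\|,\|\E M'M\|)$. By \cite[Theorem I]{Tropp}, for an absolute constant $C$,
\begin{equation}\label{ros}
\E\|M\|\leq C\sqrt{v\log(d_1+d_2)}+C\log(d_1+d_2)\big(\E\max_i\|M_i\|^2\big)^{1/2}.
\end{equation}
\begin{proof}[Proof of Theorem \ref{main}]
We choose the constants so that each of Steps 1--5 fails with probability at most $\alpha/5$. Bounds in expectation are turned into bounds in probability by Markov's inequality.

\emph{Step 1: the split of subjects.} Let $G_h$ be the profile distribution of $\mathcal N_h$, for $h=1,2$. Each of its class proportions has mean $\pi_k$ and variance at most $1/N$. The atoms lie in a set of diameter $2\sqrt J$, so $W(G,G_h)\leq C\sqrt{J/N}\leq C\varepsilon$.

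\emph{Step 2: the split of items.} Apply Lemma \ref{spanner}(1) to $V=\mathrm{span}(\theta_1,\ldots,\theta_K)$ with $r_0$ sets, and call their union $T_0$. Each set lies inside $I_h$ with probability at least $2^{-\bar K}$, independently of the others. Fix $r_0$ so that, with probability at least $1-\alpha/10$, each of $I_1,I_2$ contains one of the sets. Put $s_0=r_0\bar K$. Then $|T_0|\leq s_0$, and $\|v_{-T_0}\|_\infty\leq\bar K\|v1_{I_h}\|_2$ for all $v\in V$.

Apply Lemma \ref{spanner}(2) to the space $\{v1_{T_0^c}:v\in V\}$ and each vector $u$ of an orthonormal basis of it. This gives $|\langle u,v\rangle|\leq2\|v1_{I_h}\|_2+C\|v_{-T_0}\|_\infty$. Consequently,
\begin{equation}\label{dom}
\|v_{-T_0}\|_2\leq C\|v1_{I_h}\|_2\qquad(v\in V,\ h=1,2).
\end{equation}

\emph{Step 3: the spectral step.} Condition on both splits. Write $Y=X+B+\Xi$, where $X=|\mathcal N_1|^{-1/2}(Z\Theta')(\mathcal N_1,:)$ and $\Xi=Y-\E Y$. A subscript $h$ selects the columns in $I_h$. Clipping changes the mean of an entry by at most $\E(|R(i,j)-\E R(i,j)|-\beta/2)_+\leq1/\beta$, so $\|B\|_F\leq\sqrt J/\beta\leq\varepsilon$.

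The entries of $|\mathcal N_1|^{1/2}\Xi$ are independent and centered, are bounded by $2\beta$, and have variance at most one. For any fixed matrix $M$, therefore,
\begin{equation}\label{frob}
\E\|M\Xi\|_F^2\leq\|M\|_F^2J/|\mathcal N_1|\leq3\varepsilon^2\|M\|_F^2.
\end{equation}
The rows $\xi_i$ of $|\mathcal N_1|^{1/2}\Xi$ satisfy $\E\exp(\|\xi_i\|_2^2/(4\beta^2))\leq\exp(J/(2\beta^2))$. Hence $(\E\max_i\|\xi_i\|_2^4)^{1/2}\leq C(J+\beta^2\log(N+J))$. The matrix $\Xi_1'\Xi_2$ is a sum of independent centered matrices, one for each subject, with $v\leq J/|\mathcal N_1|$. By (\ref{ros}) and $JL/N\leq\min(\varepsilon^2,\varepsilon^4)$,
\[
\E\|\Xi_1'\Xi_2\|\leq C\big(\sqrt{JL/N}+(J+\beta^2)L/N\big)\leq C\varepsilon^2.
\]
Let $P$ project onto the column space of $X$, which has dimension at most $K$. Then
\[
Y_1'(I-P)Y_2=B_1'(I-P)B_2+B_1'(I-P)\Xi_2+\Xi_1'(I-P)B_2+\Xi_1'\Xi_2-(P\Xi_1)'P\Xi_2.
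\]
With (\ref{frob}), we obtain $\|Y_1'(I-P)Y_2\|\leq C\varepsilon^2$ and $\|PY-X\|_F\leq C\varepsilon$.

Let $\Pi$ project onto the orthogonal complement of the top $\bar K$ left singular vectors of $Y_1'Y_2$. Since $Y_1'PY_2$ has rank at most $\bar K$, we have $\|\Pi Y_1'Y_2\|\leq C\varepsilon^2$, and hence $\|\Pi Y_1'PY_2\|\leq C\varepsilon^2$. Let $\tilde P$ project onto the left singular vectors of $PY_2$ whose singular values are at least $\varepsilon$. Then $\|\Pi Y_1'\tilde P\|\leq C\varepsilon$ and $\|(I-\tilde P)PY_2\|\leq\varepsilon$. These two matrices have rank at most $K$, and $\tilde PP=\tilde P$. Therefore
\[
\|\tilde PX_1\Pi\|_F\leq C\varepsilon,\qquad\|(I-\tilde P)X_2\|_F\leq C\varepsilon.
\]
The rows of $(I-\tilde P)X$ lie in $V$, so (\ref{dom}) gives $\|(I-\tilde P)X(:,T_0^c)\|_F\leq C\varepsilon$. Thus the rows of $X_1=\tilde PX_1+(I-\tilde P)X_1$, padded with zeros, have total squared distance at most $C\varepsilon^2$ from $\hat V+\RR^{T_0}$. By symmetry, so do the rows of $X_2$. In other words,
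\[
\int\mathrm{dist}(\theta,\hat V+\RR^{T_0})^2\,dG_1(\theta)\leq C\varepsilon^2.
\]
Project $G_1$ onto this space and round it to the grid, rounding coordinates toward zero. By Step 1, the result is a candidate $G^\circ$ with at most $K$ atoms and
\begin{equation}\label{circ}
W(G^\circ,G)+W(G^\circ,G_2)\leq C\varepsilon.
\end{equation}

\emph{Step 4: the parcels.} Condition on $\hat V$. Apply Lemma \ref{spanner}(2) to the restrictions of $V$ and of $\hat V$ to $H^c$. For all $a,b$, it gives
\begin{equation}\label{parcel}
\Big|\langle u_a1_{I_{ab}},v\rangle-\frac{\langle u_a,v\rangle}{dr}\Big|\leq C\|v_{-H}\|_\infty\qquad(v\in V\cup\hat V).
\end{equation}
Removing $T$ changes a parcel of $\theta_k$ by at most $2s_0$. We can therefore fix $C_0$ so that every $\Phi_T(\theta_k)$ is admissible, and remains so after rounding toward zero.

Let $S$ be a set of at most $2\bar K-2$ coordinates of $\Phi_T$, and let $S^*\subseteq H\cup T$ be the single items among them. We claim that
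\begin{equation}\label{inverse}
\|x_{-S^*}\|_2\leq C\|\Phi_T(x)_{-S}\|_2\qquad(x\in\hat V+\RR^T).
\end{equation}
Let $\kappa$ be the norm on the right, and let $v\in\hat V$ agree with $x$ outside $T$. Since $r>|T|+|S|$, some $H_l$ avoids $T\cup S^*$. Hence $\|v_{-H}\|_\infty\leq2\bar K\kappa$. For each $a$, likewise, some parcel $(a,b)$ is not in $S$ and has $I_{ab}\cap T=\emptyset$. By (\ref{parcel}), $|\langle u_a,v\rangle|\leq C\kappa$, and so $\|v_{-H}\|_2\leq C\kappa$. This bounds $x$ outside $H\cup T$. The remaining coordinates of $x_{-S^*}$ are coordinates of $\Phi_T(x)_{-S}$, which proves (\ref{inverse}).

\emph{Step 5: the test.} Condition on everything except the responses of $\mathcal N_2$. Fix $T$, put $\Gamma^*=\Phi_TG_2$, and let $\Gamma_T$ be its rounding to the grid. The vector $y^{(i)}=\Phi_T(R(i,:))$ has independent coordinates with variances at most one and mean $y=\Phi_T(\theta_{\ell(i)})$. Expanding a multilinear $f$ around $y$ shows that $\E f(y^{(i)})=f(y)$ and $\E f(y^{(i)})^2\leq\|f\|_y^2$. Hence, on average over $i\in\mathcal N_2$, the vector $\phi(y^{(i)})$ has mean $\Gamma^*\phi$ and second moment matrix at most $\Sigma_{\Gamma^*}$.

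The same expansion shows that $f=c'\phi$ has $\|c\|_2\leq CJ^{m/2}\|f\|_y$ at admissible $y$. So $\|\Sigma_{\Gamma_T}^{-1}\|\leq CJ^m$. Rounding changes the entries of $\Gamma^*\phi$ and $\Sigma_{\Gamma^*}$ by at most $CJ^m(N+J)^{-C_3}$. Fix $C_3$ so large that
\[
\Sigma_{\Gamma^*}\preceq2\Sigma_{\Gamma_T},\qquad\|\Sigma_{\Gamma_T}^{-1/2}(\Gamma_T\phi-\Gamma^*\phi)\|_2\leq\eta,\qquad W(\Gamma_T,\Gamma^*)\leq\varepsilon.
\]
For $\Gamma=\Gamma_T$, the average of $\E\|z_i\|_2^2$ is then at most $2^{m+1}$. The truncation bias in the first term of (\ref{test}) and the expectation of the second term are both at most $2^{m+1}\eta$. Apply (\ref{bern}) to each coordinate of the first average and to the second average, with $b=1/\eta$, $v=2^{m+1}$, and $t=C\log(N+J)$. Each deviation is at most $C\eta$. There are at most $(J+1)^{2s_0}$ sets $T$. By a union bound, we can fix $C_1$ so that every $\Gamma_T$ passes its test.

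\emph{Step 6: conclusion.} By (\ref{circ}) and the contraction property, $W(\Phi_TG^\circ,\Gamma_T)\leq C\varepsilon$ for all $T$. Fix $C_2$ at least this constant. Then $G^\circ$ is accepted at level $K$, so $\hat K\leq K$.

Let $\tilde G$ be the selected candidate, supported on $\hat V+\RR^{\tilde T}$. Put $T=T_0\cup\tilde T$, and let $\tilde\Gamma$ be the measure that acceptance provides for this $T$. Suppose that $\Gamma$ passes the test and that $f=c'\phi$ satisfies $c'\Sigma_\Gamma c\leq1$. Then $|f(y^{(i)})|\leq\|z_i\|_2$, and (\ref{test}) yields
\[
\Big|\frac1{|\mathcal N_2|}\sum_{i\in\mathcal N_2}\psi_{1/\eta}(f(y^{(i)}))-\Gamma f\Big|\leq C_1\eta.
\]
The average does not depend on $\Gamma$. Thus $\Gamma_T$ and $\tilde\Gamma$ satisfy the hypothesis of Lemma \ref{local} with $\delta=2C_1\eta$ and $n=K+\hat K$. Since $\eta\sqrt J\leq\varepsilon$, there is a set $S$ with $|S|\leq n-2$ and
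\[
W((\Phi_TG^\circ)_{-S},(\Phi_T\tilde G)_{-S})\leq C(\eta^{1/(n-1)}+\varepsilon).
\]
Both $G^\circ$ and $\tilde G$ are supported on $\hat V+\RR^T$. Lift an optimal coupling of their images to a coupling of $G^\circ$ and $\tilde G$, and apply (\ref{inverse}) and (\ref{circ}). Clipping cannot increase a distance to $[-1,1]^J$, so
\begin{equation}\label{final}
\Wd_{2,K+\hat K-2}(G,\hat G)\leq C(\eta^{1/(K+\hat K-1)}+\varepsilon).
\end{equation}
If $\eta\leq1$, the first term increases with $\hat K$. If $\eta>1$, it is at most $\varepsilon$. As $\hat K\leq K$, the error bound follows.

Finally, suppose that $\hat K\leq K-1$. After any $2K-3$ items are excluded, the $K$ open balls of radius $\Delta_{2K-3}/2$ around the true atoms are disjoint. One of them contains no atom of $\hat G$. The left side of (\ref{final}) is then at least $\pi_{\min}\Delta_{2K-3}/2$, while the right side is at most $C(\eta^{1/(2K-2)}+\varepsilon)$. This contradicts the separation condition once its constant is large enough.
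\end{proof}

\subsection{Proof of Theorem \ref{thmpmm}}
\begin{proof}
For (1), the product $\prod_{j\in A}R(i,j)$ has second moment at most $2^{|A|}$, so clipping changes its mean by at most $2^{|A|}\eta_0$. Inequality (\ref{bern}) with $t=C\log(2J)$ and a union bound give $\max_A|\hat m_A-m_A(G)|\leq C\eta_0$. Since $G$ is feasible in PMM, $\max_A|m_A(\hat G)-m_A(G)|\leq2C\eta_0$. Now apply Proposition \ref{propid} with $n=2K$.

For (2), we may assume that $\eta_0$ is below a small constant, since the claim is otherwise trivial. Outside the set $S$ from Proposition \ref{propid}, the true atoms are $\zeta$ apart in sup norm. By Proposition \ref{propid}(2), each $\theta_k$ has an atom $\hat\theta_k$ of $\hat G$ within $C\eta_0^{1/(2K-1)}$ on these items. As $\hat G$ has at most $K$ atoms, this is a bijection.

As in the proof of Lemma \ref{mom}, choose a linear form $t$ in $x_{-S}$ that separates the true atoms by a constant. The pairs $\{t(\theta_k),t(\hat\theta_k)\}$ are then separated by constant gaps. A difference of step interpolants gives a polynomial $p_k(t)$, of bounded degree and with bounded coefficients, that equals one on the $k$-th pair and zero on the others. Proposition \ref{propid}(1) applies to $p_k(t)$ and to $x_jp_k(t)$ for every item $j$, including those in $S$. Hence
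\[
|\pi_k-\hat\pi_k|+|\pi_k\theta_k(j)-\hat\pi_k\hat\theta_k(j)|\leq C\eta_0,
\]
and (2) follows from $\pi_k\geq\zeta$.

For (3), the sets $\{x:x_j\leq t_j\text{ for }j\in A\}$ with $|A|\leq2K-1$ pick out at most $(Jv+2)^{2K-1}$ subsets of any $v$ points. Their VC dimension is therefore at most $C\log(2J)$. For a class of VC dimension $D$, the expected uniform deviation of the empirical measure from its mean is at most $C\sqrt{D/N}$ \cite[Theorem 8.3.23]{Vershynin}. The proof of this bound, by symmetrization and chaining, uses only the independence of the rows. So the true model has discrepancy at most $C\eta_0$ with probability at least $1-\alpha$, and the multilinear moments of $G^F$ and $\hat G^F$ of order at most $2K-1$ differ by at most $C\eta_0$. Apply Proposition \ref{propid}, with item $j$ owning the coordinates $F_j(t)$, $t\in\RR$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
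\begin{proof}
We draw the subjects' profiles independently from a distribution $\bar G$ with at most $K$ atoms. A lower bound on average over the labels then holds for some fixed $Z$. With probability at least $3/4$, the realized proportions are within $C/\sqrt N$ of the weights of $\bar G$. On this event, $W(G,\bar G)\leq C\,\mathrm{diam}(\bar G)/\sqrt N$. Also, $\Wd_{q,s}(G,\hat G)\geq\Wd_{q,s}(\bar G,\hat G)-W(G,\bar G)$. For (1) and (2), with $N\geq N_0$, it thus suffices to show that the loss relative to $\bar G$ is at least a constant times $\mathrm{diam}(\bar G)$ with probability at least $3/4$.

We use moment matching, as in \cite{HK,WY}. For a distribution $\nu$ on $[-1,1]$ and $\lambda\leq1/2$, let the first $J_0$ items have mean $\lambda t$ with $t\sim\nu$, and let the other items have mean zero. A response pattern $x\in\{-1,1\}^{J_0}$ has probability
\[
2^{-J_0}\int\prod_{j\leq J_0}(1+\lambda tx_j)\,d\nu(t)\geq4^{-J_0}.
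\]
Suppose that two choices of $\nu$ share their first $p$ moments. If $J_0\leq p$, they give the same law. Otherwise, their $\chi^2$-divergence is at most $C\lambda^{2p+2}$, with $C$ depending on $J_0$. For $\lambda=cN^{-1/(2p+2)}$ with $c$ small, the two laws of $R$ then have total variation distance at most $1/8$.

For (1), consider the map from the $2K-1$ free parameters of a $K$-atomic $\nu$ to its first $2K-1$ moments. At distinct interior atoms with positive weights, its Jacobian is nonsingular, by the confluent Vandermonde determinant. By the inverse function theorem, there are $8(s+1)$ distinct $K$-atomic distributions $\nu_l$ on $[-1,1]$ with the same first $2K-2$ moments. Let $c_0>0$ be their least pairwise Wasserstein distance. Take $J_0=s+1$. Take $\lambda=1/2$ if $s\leq2K-3$, and $\lambda=cN^{-1/(4K-2)}$ otherwise.

Let $\bar G_l$ and $\mathbb P_l$ be the resulting profile distribution and law of $R$. Let $E_l$ be the event $\Wd_{\infty,s}(\bar G_l,\hat G)<c_0\lambda/2$. On $E_l$, the marginal of $\hat G$ on one of the first $s+1$ items is at distance less than $c_0\lambda/2$ from that of $\bar G_l$. One item can serve only one $l$, so at most $s+1$ of these events hold at once. Some $l$ therefore has $\mathbb P_1(E_l)\leq1/8$, and so $\mathbb P_l(E_l)\leq1/4$. This proves (1).

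For (2), the term $a_s$ follows from (1), and it dominates the other two, up to a constant, if $J<\max(64,9s)$. For larger $J$, put $v=\frac1{64}\max(\sqrt{J/N},J/N)$ and $\lambda=\sqrt{v/J}$. Let $\bar G_\omega=\frac12(\delta_{\lambda\omega}+\delta_{-\lambda\omega})$, with $\omega$ uniform on $\{-1,1\}^J$. The Kullback--Leibler divergence of one row from the uniform law is at most
\[
\log(1+\chi^2)=\log\frac{(1+\lambda^2)^J+(1-\lambda^2)^J}2\leq\log\cosh v\leq\min(v,v^2).
\]
For all $N$ rows, it is at most $J/64$.

Suppose that one $\hat G$ has loss $\Wd_{2,s}$ below $\sqrt v/8$ for both $\omega$ and $\tilde\omega$. After deleting at most $2s$ items, the triangle inequality shows that $\tilde\omega$ is within Hamming distance $J/64+2s\leq J/4$ of $\omega$ or of $-\omega$. By Hoeffding's inequality, at most a fraction $2e^{-J/8}$ of all $\tilde\omega$ have this property. Fano's inequality bounds the probability of a loss below $\sqrt v/8$ by
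\[
\frac{J/64+\log2}{J/8-\log2}\leq\frac14.
\]
This proves (2).

For (3), let $\nu$ be uniform on $K$ equally spaced points of $[-1,1]$. Its Gaussian quadrature with $K-1$ nodes is a distribution on $[-1,1]$ with the same first $2K-3$ moments. Take either $J_0=2K-2$ and $\lambda=cN^{-1/(4K-4)}$, or $J_0=2K-3$ and $\lambda=1/2$. In both cases, $\mathbb P(\hat K=K)\leq1/4+1/8$ under $\nu$. For $N\geq N_0$, the labels have $\pi_{\min}\geq1/(2K)$ with probability at least $3/4$, so one such labeling has $\mathbb P(\hat K=K)\leq1/2$. Since $\Delta_{J_0-1}=2\lambda/(K-1)$, both claims follow.
\end{proof}

\end{document}
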